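\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exact recovery in Gaussian weighted block models and planted dense subgraphs: Short proofs of the thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the exact recovery theorems of Pandey and Kulkarni. In the Gaussian weighted stochastic block model, every estimator fails with probability tending to one when the signal-to-noise ratio (SNR) is below $1$, while maximum likelihood, its semi-definite relaxation and its spectral relaxation all succeed when $\SNR>1$. The main simplification concerns the spectral method, where we need no entrywise perturbation theory. An exact identity shows that each coordinate of the top eigenvector has the sign of a conditionally Gaussian variable, and a union bound ends the proof. This also covers the boundary case $\SNR=1$.

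Next, we treat a planted dense subgraph on $\gamma n$ vertices. It needs no separate proof: one swap inequality gives impossibility in both models, and one primal inequality gives the success of maximum likelihood and of the semi-definite relaxation in both. Impossibility is obtained in the full range $\gamma\,\SNR<1$, in place of $\gamma\,\SNR<\frac34$.
\end{abstract}

\section{Introduction and related works}

Exact recovery asks for the correct community label of every vertex of a random graph. For the stochastic block model (SBM) with two equal communities, the threshold was found in \cite{ABH,MNS}. It is attained by semi-definite programming \cite{HWXa,Ban} and by a spectral method \cite{AFWZ}. Pandey and Kulkarni \cite{PK} proved the corresponding four theorems for Gaussian edge weights, and three more for a planted dense subgraph. We prove all seven, using nothing beyond linear algebra, Gaussian tail estimates and a net on the sphere. The closest earlier arguments are discussed next to each statement, and complete proofs are in the appendix.

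\section{Gaussian weighted stochastic block model: description}

Let $n$ be even, and let the unknown labeling $\sigma^*$ belong to $\Theta_n=\{\sigma\in\{\pm1\}^n:\ip{\sigma}{\one}=0\}$. In the Gaussian weighted stochastic block model (GWSBM) one observes a symmetric matrix $A$ whose entries above the diagonal are independent, with
\[
A_{ij}\sim\begin{cases}N(\mu_1,\tau^2)&\text{if }\sigma_i^*=\sigma_j^*,\\ N(\mu_2,\tau^2)&\text{if }\sigma_i^*\ne\sigma_j^*.\end{cases}
\]
For constants $\alpha>\beta$ and $\tau>0$, the scaling and the signal-to-noise ratio are
\begin{equation}\label{eq:scaling}
\mu_1=\alpha\sqrt{\frac{\log n}{n}},\qquad \mu_2=\beta\sqrt{\frac{\log n}{n}},\qquad \SNR=\frac{(\alpha-\beta)^2}{8\tau^2}.
\end{equation}
In \cite{PK} the diagonal of $A$ is zero, except for the spectral result, where it consists of further independent $N(\mu_1,\tau^2)$ variables. We allow either convention in this model. An estimator $\hat\sigma$ \emph{succeeds} if $\hat\sigma=\pm\sigma^*$.

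We write $\J=\one\one^\top$, $\ip{X}{Y}=\tr(X^\top Y)$, and $\|\cdot\|$ for the Euclidean or operator norm. A \emph{top eigenvector} is a unit eigenvector for the largest eigenvalue.

\section{Gaussian weighted stochastic block model: results and proof sketch}

The maximum likelihood estimator (MLE) maximizes $\sigma^\top A\sigma$ over $\Theta_n$. Write
\[
\frac A\tau=\frac{\mu_1+\mu_2}{2\tau}\J+\theta\,\sigma^*\sigma^{*\top}+W,\qquad \theta=\frac{\mu_1-\mu_2}{2\tau}.
\]
As explained by Bandeira \cite[Section 2]{Ban}, the threshold comes from comparing the signal $\theta n$ at a vertex with the extreme coordinates of $h=W\sigma^*$. These have size $\sqrt{2n\log n}$, so $\|W\|=O(\sqrt n)$ is negligible.

For the SBM, impossibility is proved in \cite{ABH} by exchanging two vertices. We use the same exchange.

\begin{theorem}[\textbf{Statistical impossibility}]\label{thm:neg}
If $\SNR<1$, then the success probability of the MLE tends to $0$. If $\sigma^*$ is uniform on $\Theta_n$, the same holds for every estimator.
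\end{theorem}

No second-moment computation is needed to find the two vertices. Within a community the coordinates of $h$ are equicorrelated, so by a classical representation they are independent Gaussians plus one common term. A related representation of Gaussian Laplacians appears in \cite[Section 2.4]{HL}. Esposito \cite{Esp} has also reduced the risk in the GWSBM to Gaussian extreme-value probabilities, obtaining finite-sample bounds and a strong converse.

\begin{theorem}[\textbf{Statistical possibility}]\label{thm:pos}
If $\SNR\geqslant1$, then the success probability of the MLE tends to $1$.
\end{theorem}

This will be a consequence of the two algorithmic results. The first concerns the semi-definite program (SDP) analyzed for the SBM in \cite{HWXa}:
\begin{equation}\label{eq:sdp}
\max_Y\ \ip{A}{Y}:\qquad Y\succeq0,\quad Y_{ii}=1\ \ \forall i,\quad \ip{\J}{Y}=0.
\end{equation}

\begin{theorem}[\textbf{Exact recovery by the semi-definite relaxation}]\label{thm:sdp}
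If $\SNR>1$, then $\sigma^*\sigma^{*\top}$ is the unique solution of \eqref{eq:sdp} with probability tending to $1$, uniformly in $\sigma^*\in\Theta_n$.
\end{theorem}

We compare $\sigma^*\sigma^{*\top}$ directly with an arbitrary feasible $Y$, after splitting off the compression of $Y$ to the orthogonal complement of $\sigma^*$. Such splittings are standard; see the primal--dual analysis of Fei and Chen \cite{FC}. For this model alone, the computation is a primal form of the already short certificate argument in \cite{Ban,HWXa}. Its advantage is that it covers the planted subgraph as well.

The second algorithmic result is the one for which \cite{PK} relies on a substantial outside theorem.

\begin{theorem}[\textbf{Exact recovery by the spectral relaxation}]\label{thm:spec}
Let $u$ be a top eigenvector of $B=A-\frac{\mu_1+\mu_2}{2}\J$. If $\SNR\geqslant1$, then
\[
\p\big[\sign(u)\ne\pm\sigma^*\big]=O\Big(\frac{n^{1-\SNR}}{\sqrt{\log n}}\Big)\to0 .
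\]
\end{theorem}

For $\SNR>1$, success is deduced in \cite{PK} from the entrywise theorem of Abbe, Fan, Wang and Zhong \cite{AFWZ}. The most accessible account of that leave-one-out method known to us is the rank-one case in \cite[Section 4.1]{CCFM}. One compares $u$ with leave-one-out eigenvectors by the Davis--Kahan theorem, and closes a self-bounding inequality to control $\|u\|_\infty$. To reach the sharp constant, one then shows that $u$ is within $o(n^{-1/2})$ of a linear approximation in every coordinate.

We keep the idea of leaving out a vertex and drop all three steps. Let $\lambda$ be the largest eigenvalue of $B$. Let $v$ be a top eigenvector of the minor without row and column $i$, with eigenvalue $\nu$, and set $v_i=0$. Then
\begin{equation}\label{eq:identity}
u_i\,(Bv)_i=(\lambda-\nu)\,\ip{u}{v}.
\end{equation}
The right side is positive, because deleting a vertex lowers the largest eigenvalue and both vectors point roughly along $\sigma^*$. So $u_i$ has exactly the sign of $(Bv)_i$, which is Gaussian given the minor. The size of $u_i$ is never estimated. The identity \eqref{eq:identity} itself is well known: it is used, in absolute value, to bound eigenvalue gaps of random matrices in \cite{TV,NTV}. We have not seen its sign used to prove exact recovery.

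\section{Gaussian weighted planted dense subgraph model: description}

Fix $\gamma\in(0,1)$, with $\gamma n$ an integer, and let $\zeta^*$ belong to $\Theta_n^\gamma=\{\zeta\in\{0,1\}^n:\ip{\zeta}{\one}=\gamma n\}$. In the Gaussian weighted planted dense subgraph model (GWPDSM), the symmetric matrix $A$ has zero diagonal and independent entries above it, with
\[
A_{ij}\sim\begin{cases}N(\mu_1,\tau^2)&\text{if }\zeta_i^*=\zeta_j^*=1,\\ N(\mu_2,\tau^2)&\text{otherwise.}\end{cases}
\]
The parameters are as in \eqref{eq:scaling}. An estimator $\hat\zeta$ succeeds if $\hat\zeta=\zeta^*$.

\section{Gaussian weighted planted dense subgraphs: results and proof sketch}

Here the MLE maximizes $\zeta^\top A\zeta$ over $\Theta^\gamma_n$. Its failure is proved in \cite{PK} for $\gamma\,\SNR<\frac34$, by a second moment over pairs of vertices. Choosing the two extreme vertices separately gives the whole range.

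\begin{theorem}[\textbf{Statistical impossibility for the planted community}]\label{thm:neg1}
If $\gamma\,\SNR<1$, then the success probability of the MLE tends to $0$. If $\zeta^*$ is uniform on $\Theta_n^\gamma$, the same holds for every estimator.
\end{theorem}

\begin{theorem}[\textbf{Statistical possibility for the planted community}]\label{thm:pos1}
If $\gamma\,\SNR>1$, then the success probability of the MLE tends to $1$.
\end{theorem}

The location of this threshold is not new. It follows from the Gaussian case of the results of Hajek, Wu and Xu \cite{HWXb}. In \cite{HWXc} the same authors point out the exchange of the two extreme vertices, and prove that the threshold is attained by the relaxation
\begin{equation}\label{eq:sdp1}
\max_Y\ \ip{A}{Y}:\qquad Y\succeq0,\quad Y_{ii}\leqslant1,\quad Y_{ij}\geqslant0\ \ \forall i,j,\quad \tr Y=\gamma n,\quad \ip{\J}{Y}=\gamma^2n^2.
\end{equation}

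\begin{theorem}[\textbf{Semi-definite recovery of the planted community}]\label{thm:sdp1}
If $\gamma\,\SNR>1$, then $\zeta^*\zeta^{*\top}$ is the unique solution of \eqref{eq:sdp1} with probability tending to $1$, uniformly in $\zeta^*\in\Theta_n^\gamma$.
\end{theorem}

The proofs in \cite{HWXc,PK} construct dual multipliers for the constraints, verify their signs and complementary slackness, and then argue uniqueness. Here the inequality behind Theorem \ref{thm:sdp} gives optimality and uniqueness together, at the cost of two extra lines for the vertices outside the community.

\section{A comparison of the two models and conclusion}

Both models have threshold $\frac mn\SNR=1$, where $m$ is the number of nonzero labels. In the block model all edges at a vertex carry information about its label. In the planted model only the edges into the community do. For $\gamma=\frac12$ the thresholds are therefore $\SNR=1$ and $\SNR=2$, and the separation between the two problems found in \cite{PK} for $1<\SNR<\frac32$ holds throughout $1\leqslant\SNR<2$.

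\begin{thebibliography}{HWX16b}\small
\bibitem[ABH16]{ABH} E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 2016. arXiv:1405.3267.
\bibitem[AFWZ20]{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020. arXiv:1709.09565.
\bibitem[Ban18]{Ban} A. S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.}, 2018. arXiv:1504.03987.
\bibitem[CCFM21]{CCFM} Y. Chen, Y. Chi, J. Fan and C. Ma. Spectral methods for data science: a statistical perspective. \emph{Found. Trends Mach. Learn.}, 2021. arXiv:2012.08496.
\bibitem[Esp26]{Esp} A. R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857, 2026.
\bibitem[FC19]{FC} Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635, 2019.
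\bibitem[HL15]{HL} J. Huang and B. Landon. Spectral statistics of sparse Erd\H{o}s--R\'enyi graph Laplacians. arXiv:1510.06390, 2015.
\bibitem[HWX16a]{HWXa} B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 2016. arXiv:1412.6156.
\bibitem[HWX16b]{HWXc} B. Hajek, Y. Wu and J. Xu. Semidefinite programs for exact recovery of a hidden community. \emph{COLT}, 2016. arXiv:1602.06410.
\bibitem[HWX17]{HWXb} B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory}, 2017. arXiv:1509.07859.
\bibitem[MNS16]{MNS} E. Mossel, J. Neeman and A. Sly. Consistency thresholds for the planted bisection model. \emph{Electron. J. Probab.}, 2016.
\bibitem[NTV17]{NTV} H. Nguyen, T. Tao and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. \emph{Probab. Theory Related Fields}, 2017. arXiv:1504.00396.
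\bibitem[PK24]{PK} A. Pandey and S. Kulkarni. Exact recovery in Gaussian weighted stochastic block model and planted dense subgraphs: Statistical and algorithmic thresholds. arXiv:2402.12515, 2024.
\bibitem[TV17]{TV} T. Tao and V. Vu. Random matrices have simple spectrum. \emph{Combinatorica}, 2017.
\bibitem[Ver18]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Organization}

Sections \ref{sec:model} and \ref{sec:mle} put the two models in a common form. Theorems \ref{thm:neg} and \ref{thm:neg1} follow from Lemma \ref{lem:swap}. Theorems \ref{thm:sdp}, \ref{thm:pos1} and \ref{thm:sdp1} follow from Lemma \ref{lem:sdp}. Theorem \ref{thm:spec}, and with it Theorem \ref{thm:pos}, follows from Lemma \ref{lem:sign}. Throughout, $n$ is sufficiently large.

\section{Proofs for both models}

\subsection{Model description}\label{sec:model}

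Define $x,m,\kappa,a$ by
\[
\begin{array}{c|cccc}
 & x & m=\|x\|^2 & \kappa & a\\ \hline
\text{GWSBM} & \sigma^* & n & 1 & (\mu_1+\mu_2)/(2\tau)\\
\text{GWPDSM} & \zeta^* & \gamma n & 2 & \mu_2/\tau
\end{array}
\]
In both models
\begin{equation}\label{eq:model}
\frac A\tau=a\J+\kappa\theta\,xx^\top+W,\qquad \theta=\frac{\mu_1-\mu_2}{2\tau}=\sqrt{\frac{2\,\SNR\log n}{n}},
\end{equation}
where $W$ is symmetric with independent $N(0,1)$ entries above the diagonal. The diagonal entries of $W$ are deterministic and $o(1)$ if $A$ has zero diagonal, and are further independent $N(0,1)$ variables otherwise. Put
\[
C=\{i:x_i=1\},\qquad h=Wx,\qquad T=\sqrt{2m\log n},\qquad \rho=\frac mn\,\SNR .
\]
Thus $\rho$ equals $\SNR$ in the GWSBM and $\gamma\,\SNR$ in the GWPDSM, and
\begin{equation}\label{eq:signal}
\theta m=\sqrt\rho\;T .
\end{equation}
We use the standard facts that $\p[N(0,1)\geqslant t]$ is at most $e^{-t^2/2}$ for $t\geqslant0$, and is asymptotic to $e^{-t^2/2}/(t\sqrt{2\pi})$ as $t\to\infty$.

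\begin{lemma}\label{lem:noise}
\textup{(a)} $\p[\|W\|>10\sqrt n]\leqslant2e^{-n}$. In particular, $\|W\|/T\to0$ in probability.

\textup{(b)} For $S=C$ and for $S=C^c$, we have $\max_{i\in S}h_i/T\to1$ and $\min_{i\in S}h_i/T\to-1$ in probability.
\end{lemma}

\begin{proof}
(a) The unit sphere has a $\frac14$-net $\mathcal N$ of size at most $9^n$, and $\|W\|\leqslant2\max_{z\in\mathcal N}|z^\top Wz|$ \cite[Sections 4.2 and 4.4]{Ver}. Each $z^\top Wz$ is Gaussian with mean $o(1)$ and variance at most $2$, so $\p[|z^\top Wz|>5\sqrt n]\leqslant2e^{-4n}$. Take a union bound over $\mathcal N$.

(b) Since $|W_{ii}x_i|\leqslant\|W\|$, we may replace $h_i$ by $\sum_{k\ne i}W_{ik}x_k$. These sums are centered and jointly Gaussian, with variances $m-x_i^2$ and covariances $x_ix_j$. They therefore have the same joint law as
\[
\sqrt{m-2x_i^2}\;Z_i+x_iZ_0\qquad(1\leqslant i\leqslant n),
\]
where $Z_0,\dots,Z_n$ are independent $N(0,1)$. The term $x_iZ_0$ is negligible, and on $S$ the coefficient of $Z_i$ is a constant asymptotic to $\sqrt m$. As $|S|$ is proportional to $n$, for fixed $s>0$ the probability
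\[
\p\Big[\max_{i\in S}Z_i\leqslant\sqrt{2s\log n}\Big]=\big(1-n^{-s+o(1)}\big)^{|S|}
\]
tends to $0$ if $s<1$ and to $1$ if $s>1$. The minimum follows by symmetry.
\end{proof}

\subsection{Maximum likelihood estimation}\label{sec:mle}

Up to a constant, the log-likelihood of a labeling $y$ is $-\frac12\sum_{i<j}(A_{ij}/\tau-a-\kappa\theta y_iy_j)^2$. The sums $\sum_{i<j}y_iy_j$, $\sum_{i<j}y_i^2y_j^2$ and $\sum_iA_{ii}y_i^2$ are the same for all admissible $y$. Hence the MLE maximizes $y^\top Ay$.

Under the uniform prior, the MLE picks the partition of largest posterior probability, so no estimator has a larger average success probability. By permutation symmetry, the success probabilities of the MLE and of the relaxations do not depend on $x$. It is therefore enough to study these estimators for one fixed $x$.

\subsection{Statistical impossibility}

\begin{lemma}\label{lem:swap}
If $h_j-h_i>2\theta m+2\|W\|$ for some $i\in C$ and $j\notin C$, then the MLE fails.
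\end{lemma}

\begin{proof}
Exchanging the labels of $i$ and $j$ gives the admissible vector $y=x+c(e_j-e_i)$, where $c=2/\kappa\leqslant2$. Since $\ip{y}{\one}=\ip{x}{\one}$ and $\ip{y}{x}=m-c^2$, \eqref{eq:model} gives
\begin{align*}
\frac{y^\top Ay-x^\top Ax}{\tau}
&=\kappa\theta\big((m-c^2)^2-m^2\big)+2c(h_j-h_i)+c^2(e_j-e_i)^\top W(e_j-e_i)\\
&\geqslant2c\big(h_j-h_i-2\theta m-c\|W\|\big)>0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:neg} and \ref{thm:neg1}]
By Lemma \ref{lem:noise} and \eqref{eq:signal},
\[
\frac1T\Big(\max_{j\notin C}h_j-\min_{i\in C}h_i-2\theta m-2\|W\|\Big)\to2-2\sqrt\rho
\]
in probability. The limit is positive when $\rho<1$, so Lemma \ref{lem:swap} applies with probability tending to $1$.
\end{proof}

\subsection{Statistical possibility and semi-definite relaxation}

\subsubsection{A deterministic condition}

\begin{lemma}\label{lem:sdp}
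If $\theta m>\|h\|_\infty+\|W\|$, then $xx^\top$ is the unique solution of the SDP, namely \eqref{eq:sdp} in the GWSBM and \eqref{eq:sdp1} in the GWPDSM.
\end{lemma}

\begin{proof}
Let $Y$ be feasible and let $E=xx^\top-Y$. In both programs $\tr E=\ip{\J}{E}=0$, and $E_{ii}\geqslant0$ whenever $x_i\ne0$. Let $P$ be the orthogonal projection onto $x^\perp$, and put $Q=PYP\succeq0$ and $t=\tr Q$. The symmetric matrix $E+Q$ satisfies $P(E+Q)P=0$, so there is a vector $w$ with
\begin{equation}\label{eq:split}
E+Q=\tfrac12(xw^\top+wx^\top).
\end{equation}
We claim that
\begin{equation}\label{eq:w}
\ip{x}{w}=t\qquad\text{and}\qquad\|w\|_1\leqslant\kappa t .
\end{equation}
The equality is the trace of \eqref{eq:split}. The diagonal of \eqref{eq:split} gives $x_iw_i=E_{ii}+Q_{ii}\geqslant0$ whenever $x_i\ne0$. Hence $\sum_{x_i\ne0}|w_i|=t$, which proves \eqref{eq:w} in the GWSBM.

In the GWPDSM, applying \eqref{eq:split} to $x$ gives $\frac m2w_j=-(Yx)_j\leqslant0$ for $j\notin C$, and pairing \eqref{eq:split} with $\J$ gives $m\ip{\one}{w}=\one^\top Q\one\geqslant0$. So $\sum_{j\notin C}|w_j|\leqslant\sum_{i\in C}w_i=t$, and \eqref{eq:w} holds again.

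Now \eqref{eq:model}, \eqref{eq:split} and \eqref{eq:w}, together with $Qx=0$ and $\ip{W}{Q}\leqslant\|W\|\,t$, yield
\[
\frac{\ip{A}{E}}{\tau}=\kappa\theta m\,t+\ip{h}{w}-\ip{W}{Q}\geqslant\kappa t\,\big(\theta m-\|h\|_\infty-\|W\|\big).
\]
This is positive unless $t=0$. If $t=0$, then $Q=0$ and $w=0$, so $Y=xx^\top$.
\end{proof}

\subsubsection{A high probability event and the proof}

\begin{proof}[Proof of Theorems \ref{thm:sdp}, \ref{thm:pos1} and \ref{thm:sdp1}]
By Lemma \ref{lem:noise} and \eqref{eq:signal}, $(\theta m-\|h\|_\infty-\|W\|)/T\to\sqrt\rho-1$ in probability. So for $\rho>1$, Lemma \ref{lem:sdp} applies with probability tending to $1$. On that event the MLE also succeeds, because $yy^\top$ is feasible for every admissible labeling $y$.
\end{proof}

\subsection{Spectral relaxation}

\subsubsection{A deterministic condition}

\begin{lemma}\label{lem:sign}
Let $u$ be a top eigenvector of a real symmetric matrix $H$. Let $v$ be a top eigenvector of the minor of $H$ without row and column $i$, extended by $v_i=0$. If $\ip{u}{v}>0$ and $(Hv)_i\ne0$, then $u_i\,(Hv)_i>0$.
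\end{lemma}

\begin{proof}
Let $\lambda$ and $\nu$ be the largest eigenvalues of $H$ and of the minor. Then
\[
Hv=\nu v+(Hv)_i\,e_i .
\]
Since $v_i=0\ne(Hv)_i$, the unit vector $v$ is not an eigenvector of $H$, so $\nu=v^\top Hv<\lambda$. Taking the inner product of the display with $u$ gives $u_i\,(Hv)_i=(\lambda-\nu)\ip{u}{v}>0$.
\end{proof}

\subsubsection{The proof -- union bound}

\begin{proof}[Proof of Theorems \ref{thm:spec} and \ref{thm:pos}]
Here $x=\sigma^*$ and $H=B/\tau=\theta xx^\top+W$. For each $i$, let $v^{(i)}$ be the vector $v$ of Lemma \ref{lem:sign}, chosen as a measurable function of the $i$th minor. Orient $u$ and each $v^{(i)}$ to have nonnegative inner product with $x$.

We first show that there is a constant $K$, depending only on $\SNR$, such that on the event $\Omega=\{\|W\|\leqslant10\sqrt n\}$,
\begin{equation}\label{eq:overlap}
\ip{x}{z}^2\geqslant n\Big(1-\frac K{\log n}\Big)\qquad\text{for all }z\in\{u,v^{(1)},\dots,v^{(n)}\}.
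\end{equation}
Each such $z$, with its padding removed, is a top eigenvector of a matrix $\theta ss^\top+W'$, where $s$ is $x$ with at most one coordinate deleted and $\|W'\|\leqslant\|W\|$. Testing against $s$ shows that its eigenvalue satisfies $\lambda'\geqslant\theta(n-1)-\|W\|\geqslant\theta n/2$. From $\lambda'z=\theta\ip{s}{z}s+W'z$, the component of $z$ orthogonal to $s$ has norm at most $\|W\|/\lambda'=O(1/\sqrt{\log n})$. This proves \eqref{eq:overlap}.

On $\Omega$, all these vectors thus make an angle less than $\pi/4$ with $x$, and for every $i$
\[
\ip{u}{v^{(i)}}>0,\qquad \theta\ip{x}{v^{(i)}}\geqslant t_n:=\sqrt{2\,\SNR\,(\log n-K)} .
\]
Next,
\[
x_i\,(Hv^{(i)})_i=\theta\ip{x}{v^{(i)}}+g_i,\qquad g_i:=x_i\sum_{k\ne i}W_{ik}v^{(i)}_k .
\]
So if $\Omega$ holds and $g_i>-t_n$ for all $i$, Lemma \ref{lem:sign} gives $\sign(u)=x$. The unit vector $v^{(i)}$ is independent of row $i$ of $W$, so the unconditional law of $g_i$ is exactly $N(0,1)$. Therefore
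\[
\p[\sign(u)\ne x]\leqslant\p[\Omega^c]+n\,\p[N(0,1)\geqslant t_n]=O\Big(\frac{n^{1-\SNR}}{\sqrt{\log n}}\Big).
\]
This proves Theorem \ref{thm:spec}. By Section \ref{sec:mle}, the MLE succeeds with at least the same probability, which proves Theorem \ref{thm:pos}.
\end{proof}

\end{document}
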